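\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,fullpage}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\trace}{Trace}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\rey}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\psd}{\mathrm{Sym}_+}
\newcommand{\mom}{\mathrm{mom}}
\newcommand{\sos}{\mathrm{sos}}

\title{Bracketing the Dense Bound\\for Term Sparsity in Symmetry-Adapted Basis}
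\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group symmetry and term sparsity both reduce the size of the semidefinite programs used in polynomial optimization.
Klep, Magron, Metzlaff and Wang combine the two in one hierarchy.
Their main result is that its moment and sums of squares bounds increase to the dense bounds in finitely many steps.
We deduce this from a single chain of inequalities, which encloses the dense bound between two sparse bounds at every step.
The two ends coincide once the support stops growing.
The chain holds for the primal and the dual program alike and does not rely on strong duality.
Two small examples show that the support recursion has to be taken in the form used in the original proof, which differs from the printed definition.
\end{abstract}

\tableofcontents

\section{Introduction}

A sparse relaxation comes with the question of how much accuracy it gives up.
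For the symmetry-adapted TSSOS hierarchy, the answer is the main theorem of Klep, Magron, Metzlaff and Wang \cite[Thm.~3.5]{KMMW}:
with maximal chordal extensions, nothing is lost after finitely many sparsity steps.
This article gives a simpler proof of that theorem, together with its companion \cite[Thm.~3.6]{KMMW} on monotonicity in the relaxation order (Theorem~\ref{thm_main}).

\textbf{Background.}
The hierarchy of Lasserre \cite{Las01} bounds the minimum of a polynomial by pairs of semidefinite programs (SDPs), one over moments and one over sums of squares (SOS).
For data invariant under a finite group, Gatermann and Parrilo \cite{GP04} and Riener, Theobald, Andr\'en and Lasserre \cite{RTAL13} split these programs into blocks.
The TSSOS hierarchy of Wang, Magron and Lasserre \cite{WML21} obtains blocks from the supports of the data.
In \cite{KMMW}, the second reduction is applied after the first.
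The opposite order is studied by Brosch and Schmucker \cite{BS26}.

The existing proofs of exactness transport feasible points at the stabilized pattern.
In the monomial basis, \cite[Thm.~5.1]{WML21} extends a moment sequence by zeros, and \cite[Thm.~3.3]{WML21} erases entries of a Gram matrix in the unconstrained case.
The proof in \cite{KMMW} adapts the first argument and refers to dualization for the SOS bound.
Since the hypotheses allow a duality gap (Remark~\ref{rem_gap}), that last step stands for a second argument.
Permenter and Parrilo \cite{PP15}, \cite[Prop.~2.1]{PP20} reduce both sides of a general SDP by a positive projection which preserves the primal and the dual affine set.
To use their result here, one has to check these conditions and then identify the restricted programs with the sparse ones.

\textbf{Contributions.}
We let the set $\cB$ of retained moments and the block pattern $\bB$ vary independently.
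The resulting optimal value $v(\cB,\bB)$, primal or dual, decreases with $\cB$ and increases with $\bB$.
Each of the two operations of the TSSOS recursion makes one argument so large that enlarging it further has no effect.
At sparsity order $s$, this gives
\[
v(\cB_s,\bB_s)=v(\text{all},\bB_s)\ \leq\ v(\text{all},\text{all})\ \leq\ v(\cB_{s-1},\text{all})=v(\cB_{s-1},\bB_s).
\]
The dense bound is in the middle, and the two ends are the same number when $\cB_s=\cB_{s-1}$.
Compared with \cite{KMMW},
\begin{enumerate}
\item one argument covers the moment and the SOS bounds, including infinite values and duality gaps;
\item the stabilized pattern needs no analysis of its own;
\item monotonicity in both orders is read off the first equality.
\end{enumerate}
The elementary facts behind the two equalities are those used in \cite{WML21}.
The idea of enclosing the value of a game by restricting one player at a time is borrowed from the double oracle method of McMahan, Gordon and Blum \cite{MGB03}.
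Our contribution is to recognize the TSSOS recursion as such a scheme.

One caveat concerns the statement.
The recursion printed in \cite[Def.~3.3]{KMMW} deviates in two places from the one that the proof of \cite[Thm.~3.5]{KMMW} requires, and either deviation makes the theorem false.
We prove the theorem for the latter recursion, with no additional hypothesis; see Remark~\ref{rem_printed}.

\textbf{Structure of the article.}
Section~\ref{sec_prelim} collects standard material.
Section~\ref{sec_main} defines the hierarchy and proves its convergence.
Section~\ref{sec_examples} contains the two counterexamples, and Section~\ref{sec_conclusion} a consequence of the proof.
The one classical fact that we need about symmetry is proved in Appendix~\ref{app_rep}.

\section{Preliminary Background on Symmetry-Adapted Relaxations}\label{sec_prelim}

Let a finite group $\GG\subseteq\mathrm{GL}_n(\R)$ act on $\R[x]=\R[x_1,\ldots,x_n]$ and on $\CC[x]$ by $(\sigma p)(X)=p(\sigma^{-1}X)$.
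Invariant polynomials $f,g_1,\ldots,g_\ell\in\R[x]^\GG$ define the \textbf{polynomial optimization problem}
\begin{equation}\tag{POP}
f^*\coloneqq\inf\{f(X)\mid X\in K\},\qquad K\coloneqq\{X\in\R^n\mid g_1(X)\geq0,\ldots,g_\ell(X)\geq 0\}.
\end{equation}
We put $g_0\coloneqq1$ and $d_k\coloneqq\lceil\deg(g_k)/2\rceil$.
The \textbf{relaxation order} $r$ is always at least $r_{\min}\coloneqq\max\{\lceil\deg(f)/2\rceil,d_1,\ldots,d_\ell\}$.

\subsection{Symmetry-Adapted Bases}

Let $\vartheta^{(1)},\ldots,\vartheta^{(h)}$ be a complete list of irreducible complex matrix representations of $\GG$, the first one trivial, and set
\[
e_i\coloneqq\frac{\dim\vartheta^{(i)}}{|\GG|}\sum_{\sigma\in\GG}\vartheta^{(i)}(\sigma^{-1})_{1,1}\,\sigma\ \in\CC[\GG].
\]
Thus $\rey\coloneqq e_1$ is the \textbf{Reynolds operator}.
A \textbf{symmetry-adapted basis} $\cS^{(i)}$ is a homogeneous basis of the real vector space formed by the real and imaginary parts of the elements of $e_i\CC[x]$.
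Its elements of degree at most $d$ form the set $\cS^{(i)}_d$.
In particular, $\cS^{(1)}=\{w_j\mid j\in J\}$ is a basis of $\R[x]^\GG$, where $J=\{1,2,\ldots\}$ and $w_1=1$.
The \textbf{support} of an invariant $p=\sum_jp_jw_j$ is $\supp(p)\coloneqq\{j\mid p_j\neq0\}$.

Symmetry reduction rests on the following fact, which goes back to \cite{GP04}; see Appendix~\ref{app_rep}.

\begin{proposition}[Symmetric Squares]\label{prop_squares}
If $q\in\R[x]$ has degree at most $d$, then $\rey(q^2)$ is a finite sum of terms $\rey(p^2)$, each $p$ lying in the real span of some $\cS^{(i)}_d$.
\end{proposition}

\subsection{Block Patterns and Coefficient Matrices}

Rows and columns of matrices are indexed by the \textbf{nodes} $(k,i,u)$ with $0\leq k\leq\ell$, $1\leq i\leq h$ and $u\in\cS^{(i)}$.
We write $\circ$ for the entrywise product and $\leq$ for the entrywise order.

\begin{definition}
A \textbf{block pattern} is a binary matrix $\bB$ with finitely many ones, which fill the squares $I\times I$ for some pairwise disjoint sets of nodes $I$.
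\begin{itemize}
\item $\psd(\bB)$ is the cone of real positive semidefinite matrices $\bQ$ with $\bB\circ\bQ=\bQ$.
\item The \textbf{block closure}, or maximal chordal extension, of a symmetric binary matrix $\tilde\bB$ with finitely many ones is the smallest block pattern $\bB\geq\tilde\bB$.
\end{itemize}
\end{definition}

The symmetric \textbf{coefficient matrices} $\bA_j$ are defined at nodes $a=(k,i,u)$ and $b=(k,i,u')$ by
\begin{equation}\label{eq_entries}
\rey(u\,u'\,g_k)=\sum_{j}(\bA_j)_{a,b}\,w_j,
\end{equation}
and vanish at pairs of nodes that differ in $k$ or $i$.
We call \eqref{eq_entries} the \textbf{entry} at $(a,b)$.
The \textbf{dense pattern} $\bD_r$ has one block $\{(k,i,u)\mid u\in\cS^{(i)}_{r-d_k}\}$ for each pair $(k,i)$.
It satisfies
\begin{equation}\label{eq_occurs}
\bD_r\circ\bA_j\neq0\quad\Longleftrightarrow\quad\deg(w_j)\leq2r.
\end{equation}
Indeed, the entries within $\bD_r$ have degree at most $2r$.
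By Proposition~\ref{prop_squares}, they span all invariants of degree at most $2r$, because any such polynomial is a linear combination of squares $q^2$ with $\deg(q)\leq r$.

\subsection{Moment and SOS Programs}

To a set $\cB\subseteq J$ containing $1$ and a block pattern $\bB$, we attach
\[
Y(\cB)\coloneqq\{\by\in\R^J\mid y_1=1,\ y_j=0\text{ for }j\notin\cB\}
\]
and two optimal values in $\R\cup\{\pm\infty\}$:
\begin{align*}
v_\mom(\cB,\bB)&\coloneqq\inf\Big\{\sum\nolimits_jf_jy_j\ \Big|\ \by\in Y(\cB),\ \sum\nolimits_j(\bB\circ\bA_j)\,y_j\succeq0\Big\},\\
v_\sos(\cB,\bB)&\coloneqq\sup\Big\{f_1-\trace(\bA_1\bQ)\ \Big|\ \bQ\in\psd(\bB),\ f_j=\trace(\bA_j\bQ)\text{ for }j\in\cB\setminus\{1\}\Big\}.
\end{align*}
All sums have finitely many nonzero terms.
The \textbf{dense bounds} of order $r$, as in \cite[Cor.~2.10]{KMMW}, are
\[
f^r_\mom\coloneqq v_\mom(J,\bD_r)\quad\text{and}\quad f^r_\sos\coloneqq v_\sos(J,\bD_r).
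\]

In terms of the usual \textbf{Lagrangian} $\Lambda(\by,\bQ)\coloneqq\sum_jy_j\,(f_j-\trace(\bA_j\bQ))$, the two programs read
\begin{equation}\label{eq_lagrange}
v_\mom(\cB,\bB)=\inf_{\by\in Y(\cB)}\ \sup_{\bQ\in\psd(\bB)}\Lambda
\qquad\text{and}\qquad
v_\sos(\cB,\bB)=\sup_{\bQ\in\psd(\bB)}\ \inf_{\by\in Y(\cB)}\Lambda.
\end{equation}
This is only a rewriting of the constraints.
For feasible $\by$, the inner supremum is attained at $\bQ=0$; otherwise a rank one $\bQ$ in a violated block scales it to $+\infty$.
For feasible $\bQ$, the affine function $\Lambda(\cdot,\bQ)$ is constant on $Y(\cB)$; otherwise its infimum is $-\infty$.

\section{Convergence for Sparse Symmetric Problems}\label{sec_main}

\subsection{Term Sparsity}

\begin{definition}\label{def_tsp}
Let $\cB_{r,0}$ be the union of the supports of $1,f,g_1,\ldots,g_\ell$ and of the diagonal squares $\rey(u^2)$ with $u\in\cS^{(i)}_r$, $1\leq i\leq h$.
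For each \textbf{sparsity order} $s\geq1$, perform two operations.
\begin{enumerate}
\item \underline{Support extension}:
Let the binary matrix $\tilde\bB_{r,s}$ mark the positions within $\bD_r$ at which some $\bA_j$ with $j\in\cB_{r,s-1}$ is nonzero.
\item \underline{Block closure}:
Let $\bB_{r,s}$ be the block closure of $\tilde\bB_{r,s}$, and let $\cB_{r,s}\coloneqq\{j\mid\bB_{r,s}\circ\bA_j\neq0\}$.
\end{enumerate}
\end{definition}

From $\tilde\bB_{r,s}\leq\bB_{r,s}\leq\bD_r$ we get
\begin{equation}\label{eq_covered}
\bB_{r,s}\circ\bA_j=\bD_r\circ\bA_j\quad\text{for all }j\in\cB_{r,s-1},
\end{equation}
and therefore, by \eqref{eq_occurs},
\begin{equation}\label{eq_nested}
\{1\}\cup\supp(f)\subseteq\cB_{r,0}\subseteq\cB_{r,1}\subseteq\cdots\subseteq\{j\mid\deg(w_j)\leq2r\}.
\end{equation}
The last set is finite, so $\cB_{r,s}=\cB_{r,s-1}$ for all large $s$, and the patterns stabilize too.
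The \textbf{symmetry-adapted TSSOS hierarchy} consists of the bounds
\[
f^{r,s}_\mom\coloneqq v_\mom(\cB_{r,s},\bB_{r,s})\quad\text{and}\quad f^{r,s}_\sos\coloneqq v_\sos(\cB_{r,s},\bB_{r,s}).
\]
Their values for large $s$ are denoted by $f^{r,*}_\mom$ and $f^{r,*}_\sos$.

\begin{remark}\label{rem_printed}
These are the programs \cite[(3.30)]{KMMW}, with the matrices for all $(k,i)$ assembled into one.
As in the dense case, the index $j=1$ gives the SOS objective and is not an equation.
The printed recursion \cite[Def.~3.3]{KMMW} differs from Definition~\ref{def_tsp} in that
\begin{enumerate}
\item[(a)] the new support is collected from $\tilde\bB_{r,s}$ instead of $\bB_{r,s}$;
\item[(b)] after the first step, component $i$ is extended using only the support collected in component $i$.
\end{enumerate}
However, the proof of \cite[Thm.~3.5]{KMMW} collects the support from the closed patterns of all components and uses that every discarded entry avoids it.
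This is the property of a fixed point of Definition~\ref{def_tsp}.
For the trivial group, our two operations are those of \cite[(5.5), (5.6)]{WML21}.
Section~\ref{sec_examples} shows that neither (a) nor (b) can be kept.
\end{remark}

\subsection{Finite and Asymptotic Convergence}

\begin{theorem}[{cf.\ \cite[Thms.~3.5 and 3.6]{KMMW}}]\label{thm_main}
The bounds $f^{r,s}_\mom$ and $f^{r,s}_\sos$ are nondecreasing in $s\geq1$ and in $r\geq r_{\min}$, and
\[
f^{r,*}_\mom=f^r_\mom,\qquad f^{r,*}_\sos=f^r_\sos.
\]
\end{theorem}

\begin{proof}
Let $v$ be either $v_\mom$ or $v_\sos$.
By \eqref{eq_lagrange}, $v(\cB,\bB)$ is nonincreasing in $\cB$ and nondecreasing in $\bB$.
This gives the two inequalities in
\begin{equation}\label{eq_chain}
v(\cB_{r,s},\bB_{r,s})=v(J,\bB_{r,s})\ \leq\ v(J,\bD_r)\ \leq\ v(\cB_{r,s-1},\bD_r)=v(\cB_{r,s-1},\bB_{r,s}).
\end{equation}
The two equalities hold because the additional variables do not occur in $\Lambda$.
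\begin{itemize}
\item If $\bQ\in\psd(\bB_{r,s})$, then $\Lambda$ does not involve the $y_j$ with $j\notin\cB_{r,s}$, since for these $f_j=0$ and $\bB_{r,s}\circ\bA_j=0$.
\item If $\by\in Y(\cB_{r,s-1})$, then by \eqref{eq_covered}, $\Lambda$ does not involve the coordinates of $\bQ\in\psd(\bD_r)$ outside $\bB_{r,s}$.
Erasing them maps $\psd(\bD_r)$ onto $\psd(\bB_{r,s})$, since the remaining blocks are principal submatrices.
\end{itemize}
For large $s$ we have $\cB_{r,s}=\cB_{r,s-1}$, so the two ends of \eqref{eq_chain} coincide and equal the dense bound.

Finally, the operations in Definition~\ref{def_tsp} preserve inclusions, the supports grow with $s$ by \eqref{eq_nested}, and the inputs $\cB_{r,0}$ and $\bD_r$ grow with $r$.
Hence $\bB_{r,s}$ is nondecreasing in $s$ and $r$, and so is the sparse bound $v(J,\bB_{r,s})$.
\end{proof}

\begin{remark}\label{rem_gap}
We never exchanged an infimum with a supremum.
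This matters, because the moment and SOS bounds can differ even for compact $K$.
In an example of Schweighofer, recalled in \cite[Sec.~1]{JH16}, one minimizes $x_1x_2$ subject to $1\pm x_1\geq0$ and $-x_2^2\geq0$, and finds $f^1_\mom=0$ but $f^1_\sos=-\infty$.
\end{remark}

The passage to the limit in $r$ is the standard one from \cite{Las01}.
The \textbf{quadratic module} $\mathrm{QM}(\mathbf g)$ consists of the finite sums of terms $q^2g_k$ with $q\in\R[x]$ and $0\leq k\leq\ell$.
It is \textbf{Archimedean} if $\{p\geq0\}$ is compact for one of its elements $p$.
In that case, Putinar's theorem \cite{Put93} states that it contains every polynomial which is strictly positive on $K$.

\begin{corollary}
If $K\neq\emptyset$ and $\mathrm{QM}(\mathbf g)$ is Archimedean, then $f^{r,*}_\mom$ and $f^{r,*}_\sos$ tend to $f^*$ as $r\to\infty$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm_main}, it suffices to treat the dense bounds.
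For $X\in K$, the sequence $y_j=w_j(X)$ is feasible, since $\rey(p^2g_k)(X)\geq0$ for all $p\in\R[x]$.
Together with $\sup\inf\leq\inf\sup$, this gives $f^r_\sos\leq f^r_\mom\leq f^*$.

Let $\lambda<f^*$, so that $f-\lambda\in\mathrm{QM}(\mathbf g)$.
Applying $\rey$ and Proposition~\ref{prop_squares} yields $f-\lambda=\sum_t\rey(p_t^2\,g_{k_t})$ with each $p_t$ in the span of some $\cS^{(i_t)}$.
Let $\mathbf c_t$ be the coefficient vector of $p_t$, placed at the nodes $(k_t,i_t,u)$, and let $\bQ=\sum_t\mathbf c_t\mathbf c_t^{\mathrm T}$.
Then $f-\lambda=\sum_j\trace(\bA_j\bQ)\,w_j$ by \eqref{eq_entries}.
For large $r$ we have $\bQ\in\psd(\bD_r)$, and so $f^r_\sos\geq\lambda$.
\end{proof}

\section{Counterexamples for the Printed Recursion}\label{sec_examples}

This section justifies Remark~\ref{rem_printed} and is not needed for the proofs above.
In both examples the bases consist of monomials, which we identify with their indices.

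\subsection{Linear Objective on an Interval}

Assume (a), with or without (b).
Take the trivial group, $n=1$, $f=x$ and $g_1=2-x^2-x^4$, so that $K=[-1,1]$ and $f^*=-1$.
For $r=2$, the initial support is $\{1,x,x^2,x^4\}$, and the only entry that involves $x^3$ is $x^3$ itself.
Under (a), the support therefore never grows, although the closed pattern is dense.
Writing $m_e$ for the moment of $x^e$, the program for every $s$ is to minimize $m_1$ subject to
\[
\begin{pmatrix}1&m_1&m_2\\m_1&m_2&0\\m_2&0&m_4\end{pmatrix}\succeq0,\qquad m_2+m_4\leq2.
\]
The constraints imply $m_1^2\leq m_2$ and $m_2^2\leq m_4\leq2-m_2$.
So the feasible set is compact, and $m_1^2\leq m_2\leq1$ on it.
If $m_1=-1$, then $m_2=1$ and the determinant is $-1$, which is impossible.
Hence $f^{2,s}_\mom>f^*\geq f^2_\mom$ for all $s$, and exactness fails.

For $r=3$, the entry $xg_1=2x-x^3-x^5$ completes the support at $s=1$.
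Evaluation at $-1$ is then feasible, so $f^{3,s}_\mom\leq-1<f^{2,s}_\mom$.
Monotonicity in $r$ fails as well.

\subsection{Quartic on a Disk with Reflection Symmetry}

Assume (b), with or without (a).
Let $\GG$ be generated by $(x_1,x_2)\mapsto(x_1,-x_2)$, and take $r=2$,
\[
g_1=1-x_1^2-x_2^2,\qquad f=(1-x_1^2)(1+x_1)^2=(x_2+x_1x_2)^2+(1+x_1)^2g_1.
\]
Here $\cS^{(1)}_2=\{1,x_1,x_1^2,x_2^2\}$ and $\cS^{(2)}_2=\{x_2,x_1x_2\}$, and the last identity shows that $f^2_\mom\geq f^2_\sos\geq0$.

The initial support contains every invariant monomial of degree at most $4$ except $x_1x_2^2$.
Component~$1$ acquires this monomial from the entry $x_1g_1$, so no moment is forced to vanish.
The entries of component~$2$ are $x_2^2$, $x_1x_2^2$, $x_1^2x_2^2$ and $x_2^2g_1$, and only the second involves $x_1x_2^2$.
Under (b), the nodes $x_2$ and $x_1x_2$ are therefore never joined.

Define a linear form on $\R[x]^\GG=\R[x_1,x_2^2]$ by
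\[
L\big(p(x_1,x_2^2)\big)\coloneqq\tfrac{64}{65}\,p\big(-\tfrac12,\tfrac34\big)+\tfrac1{65}\,p(2,-3).
\]
It is nonnegative on squares of invariants and vanishes on invariant multiples of $g_1$.
Moreover, $L(1)=1$, $L(x_2^2)=9/13$ and $L(x_1^2x_2^2)=0$.
Thus $y_j=L(w_j)$ is feasible for every $s$, and
\[
f^{2,s}_\sos\leq f^{2,s}_\mom\leq L(f)=-3/13<0.
\]
Neither dense bound is ever reached.

\section{Concluding Remarks}\label{sec_conclusion}

The chain \eqref{eq_chain} carries information before stabilization.
Its right end is an SDP with the same blocks as the sparse program of order $(r,s)$.
Its value is an upper bound for the dense bound of order $r$ and is nonincreasing in $s$.
The error caused by sparsity can thus be bounded without forming larger blocks.
Whether this is a useful stopping rule in practice remains to be tested.

The proof of Theorem~\ref{thm_main} uses the group only through \eqref{eq_occurs}, so it applies to any other choice of bases with this property.
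About the initial supports, it uses only that they contain $\{1\}\cup\supp(f)$, lie in degree at most $2r$ and grow with $r$.
In particular, the diagonal squares may be omitted, as proposed in \cite[Rem.~3.4]{KMMW}, provided that the constant is kept.

\begin{thebibliography}{KMMW25}

\bibitem[BS26]{BS26}
D.~Brosch and J.~Schmucker.
Symmetric term sparsity.
arXiv:2612.15291, 2026.

\bibitem[GP04]{GP04}
K.~Gatermann and P.~A. Parrilo.
Symmetry groups, semidefinite programs, and sums of squares.
\emph{J. Pure Appl. Algebra}, 192:95--128, 2004.

\bibitem[JH16]{JH16}
C.~Josz and D.~Henrion.
Strong duality in Lasserre's hierarchy for polynomial optimization.
\emph{Optim. Lett.}, 10:3--10, 2016.

\bibitem[KMMW25]{KMMW}
I.~Klep, V.~Magron, T.~Metzlaff, and J.~Wang.
Exploiting term sparsity in symmetry-adapted basis for polynomial optimization.
arXiv:2511.18019, version of November 2025.

\bibitem[Las01]{Las01}
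J.-B. Lasserre.
Global optimization with polynomials and the problem of moments.
\emph{SIAM J. Optim.}, 11:796--817, 2001.

\bibitem[MGB03]{MGB03}
H.~B. McMahan, G.~J. Gordon, and A.~Blum.
Planning in the presence of cost functions controlled by an adversary.
In \emph{Proc. 20th International Conference on Machine Learning}, 2003.

\bibitem[PP15]{PP15}
F.~Permenter and P.~A. Parrilo.
Finding sparse, equivalent SDPs using minimal coordinate projections.
In \emph{Proc. 54th IEEE Conference on Decision and Control}, 2015.

\bibitem[PP20]{PP20}
F.~Permenter and P.~A. Parrilo.
Dimension reduction for semidefinite programs via Jordan algebras.
\emph{Math. Program.}, 181:51--84, 2020. Numbering as in arXiv:1608.02090.

\bibitem[Put93]{Put93}
M.~Putinar.
Positive polynomials on compact semi-algebraic sets.
\emph{Indiana Univ. Math. J.}, 42:969--984, 1993.

\bibitem[RTAL13]{RTAL13}
C.~Riener, T.~Theobald, L.~J. Andr\'en, and J.-B. Lasserre.
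Exploiting symmetries in SDP-relaxations for polynomial optimization.
\emph{Math. Oper. Res.}, 38:122--141, 2013.

\bibitem[Ser77]{Ser77}
J.-P. Serre.
\emph{Linear Representations of Finite Groups}.
Springer, 1977.

\bibitem[WML21]{WML21}
J.~Wang, V.~Magron, and J.-B. Lasserre.
TSSOS: A moment-SOS hierarchy that exploits term sparsity.
\emph{SIAM J. Optim.}, 31:30--58, 2021. Numbering as in arXiv:1912.08899.

\end{thebibliography}

\appendix

\section{Linear Representation Theory}\label{app_rep}

By the orthogonality relations, $\vartheta^{(i)}(e_i)$ is the projection onto the first coordinate \cite[Ch.~2, Prop.~8]{Ser77}.
We only need that it is nonzero.
The argument below is the familiar normalization that turns a frame into a tight frame.

\begin{proof}[Proof of Proposition~\ref{prop_squares}]
For $a=\sum_\sigma a_\sigma\sigma\in\CC[\GG]$, let $a^*\coloneqq\sum_\sigma\overline{a_\sigma}\,\sigma^{-1}$.
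This is the adjoint of $a$ for the standard inner product on $\CC[\GG]$, and also for the $\GG$-invariant pairing $\langle p,q\rangle\coloneqq\rey(p\,\overline q)$ on $\CC[x]$.
Left multiplication by
\[
z\coloneqq\sum_{i=1}^h\sum_{\tau\in\GG}(e_i\tau)^*(e_i\tau)
\]
is positive semidefinite on $\CC[\GG]$.
Its kernel $\{a\mid e_i\tau a=0\text{ for all }i,\tau\}$ is a $\GG$-module annihilated by every $e_i$.
Such a module has no irreducible submodule, so it is zero.
Hence $c\coloneqq z^{-1/2}$ exists as a real polynomial in $z$, with $c^*=c$ and $czc=1$.
The polynomials $p_{i,\tau}\coloneqq e_i\tau c\,q\in e_i\CC[x]$ have degree at most $d$, and
\[
\rey(q^2)=\langle czc\,q,q\rangle=\sum_{i,\tau}\langle p_{i,\tau},p_{i,\tau}\rangle
=\sum_{i,\tau}\Big(\rey\big((\operatorname{Re}p_{i,\tau})^2\big)+\rey\big((\operatorname{Im}p_{i,\tau})^2\big)\Big).\qedhere
\]
\end{proof}

\end{document}
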